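\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\hp}{^{\mathrm{H}}}
\newcommand{\PL}{P_{\mathrm{L}}}
\newcommand{\Pm}{P_{\min}}
\newcommand{\Gam}{\Gamma_{\frac32}}
\newcommand{\bp}{\bm{\varphi}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{\epsilon}}

\begin{document}
\title{A Short Derivation of the Ziv-Zakai Bound for DOAs Estimation, with Explicit Correction Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ziv-Zakai bound (ZZB) of Zhang, Shi and Gu describes the mean square error (MSE) of sorted direction-of-arrival (DOA) estimates by combining an \textit{a priori} bound with the Cram\'er-Rao bound (CRB). Its derivation uses several approximations, after which an ordering factor is inserted by hand. We show that one sum-of-squares identity produces both this factor and the trace in the CRB. Under the original approximations of the binary error probability and of the prior overlap, the published formula then follows from a short calculation. Without approximations, for Gaussian coherent/incoherent sources, independent uniform DOAs and a nonsingular prior-averaged Fisher matrix, the same calculation proves the formula with explicit corrections for non-orthogonal steering vectors and for the boundary of the prior. The corrections are negligible for long half-wavelength uniform arrays with vanishing CRB. They cannot all be removed: a two-sensor example shows that the uncorrected formula is false as an exact inequality.
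\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{stimators} of direction-of-arrival (DOA) pass through three regimes as the signal-to-noise ratio (SNR) grows. Their mean square error (MSE) is governed first by the prior, then by rare large errors, and finally by the Fisher information. The Cram\'er-Rao bound (CRB) sees only the last regime. The Ziv-Zakai bound (ZZB) \cite{ZZ,CZZ}, extended to vectors in \cite{BSEV}, sees all three by reducing estimation to binary testing.

For one source, Bell, Ephraim and Van Trees \cite{BEV} approximated the ZZB by a combination of the prior covariance and the CRB. Zhang, Shi and Gu \cite[Eq.~(41)]{ZSG} obtained such a formula for the sorted DOAs of $K$ coherent/incoherent sources. Their route has three costly or unproved stages:
\begin{itemize}
\item The binary error probability is approximated through Taylor expansions, Sylvester's determinant theorem and the Woodbury identity.
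\item An optimization over shifts of a cube bounds the error along the all-one vector only. Quadratic forms are then replaced by traces, which does not follow from that bound.
\item Sorting is handled afterwards, by multiplying one term by a ratio $2/(K+1)$ computed from order statistics.
\end{itemize}

Xiao and Slock \cite{XS} also correct for the ordering afterwards, in line spectral estimation. The closest work to ours is that of Bakhshizadeh Mohajer, Tuninetti and Barletta \cite{MTB}, who prove a rigorous two-term bound for independent equal-power targets, one coordinate at a time on the ordered simplex. The overlap formula, the use of two different shifts, and the averaging of Fisher information along segments that appear below are all found there. Their bound does not give the formula of \cite{ZSG}. The coefficient of its error floor is smaller by the factor $(K+1)/(2K)$, the floor being a single-target one, and its Fisher term has limiting weight $2(1-\ln2)$ instead of $1$.

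In this paper, we use $K+1$ directions instead of the $K$ coordinates. The squared errors along them add up to the total squared error, and this identity yields exactly the constants of \cite{ZSG}. No optimization, moment of an order statistic, or matrix inversion lemma is needed. For a reader who grants the approximations of \cite{ZSG}, Sections \ref{sec:pre} and \ref{sec:der} are the entire derivation. The appendices replace the approximate error probabilities by proved inequalities, so that Theorem \ref{thm} is exact. That theorem contains correction terms. We do not prove the uncorrected formula as an exact inequality, because it is false.

Table \ref{tab} lists the notation. Section \ref{sec:model} fixes the model, and Section \ref{sec:pre} recalls the target formula and the reduction to testing. Section \ref{sec:der} derives the bound, Section \ref{sec:ex} examines the corrections, and Section \ref{sec:con} concludes.

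\begin{table}[!ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{c|l}
\toprule
Symbol & Meaning\\ \midrule
$\bm e_k$, $\bm 1$ & Coordinate vectors and all-one vector of $\mathbb R^K$\\
$\|\cdot\|$ & Euclidean norm or spectral norm\\
$\|\cdot\|_1$, $\|\cdot\|_{\mathrm F}$ & $\ell_1$ norm, Frobenius norm\\
$(x)_+$ & $\max\{x,0\}$\\
$\E\{Y;\mathcal A\}$ & Mean of $Y$ times the indicator of $\mathcal A$\\
$g$, $\Q$ & Standard normal density and tail function\\
$\Gam(u)$ & $\frac{2}{\sqrt\pi}\int_0^u e^{-\xi}\xi^{1/2}d\xi=2\int_0^{\sqrt{2u}}z^2g(z)dz$\\
\bottomrule
\end{tabular}
\end{table}

\section{Signal Model, Sorted MSE and CRB}\label{sec:model}
Sensors at $d_1,\dots,d_M$ receive $K$ sources from directions $\theta_1,\dots,\theta_K$. The steering matrix $\bm A$ has entries $e^{-j2\pi d_m\sin\theta_k/\lambda}$. The first $L\geq1$ sources are coherent, with coefficients $\bm\beta\in\mathbb C^L$, $\beta_1=1$. The model is that of \cite{ZSG}.

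\begin{assumption}\label{a1}
Given the DOAs, the snapshots $\bm x(1),\dots,\bm x(T)$ are independent $\mathcal{CN}(\bm0,\bm R)$ vectors, where
\begin{equation}
\begin{aligned}
\bm R&=\bm A\bm\Sigma\bm A\hp+\sigma_n^2\bm I_M,\\
\bm\Sigma&=\mathrm{block\ diag}[\sigma_1^2\bm\beta\bm\beta\hp,\sigma_{L+1}^2,\dots,\sigma_K^2].
\end{aligned}
\end{equation}
The positive powers and $\bm\beta$ are fixed, and $\eta_k=\sigma_k^2/\sigma_n^2$.
\end{assumption}
\begin{assumption}\label{a2}
The DOAs are independent and uniform on $[\vartheta_{\min},\vartheta_{\max}]$, an interval of length $\zeta$.
\end{assumption}

Let $\bp$ be the sorted DOA vector and $\tau$ the sorting permutation. Then $\bp$ is independent of $\tau$ and uniform on the simplex
\begin{equation}
\Omega=\{\vartheta_{\min}\leq\varphi_1\leq\dots\leq\varphi_K\leq\vartheta_{\max}\}.
\end{equation}
If $\hat{\bp}$ is the sorted output of an estimator and $\be=\hat{\bp}-\bp$, then $\mathrm{MSE}=\E\{\|\be\|^2\}/K$.

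For fixed $\tau$, the Fisher matrix with respect to $\bp$ is
\begin{equation}\label{fim}
[\bm J_\tau(\bp)]_{ik}=T\,\Tr\Big\{\frac{\partial\bm R}{\partial\varphi_i}\bm R^{-1}\frac{\partial\bm R}{\partial\varphi_k}\bm R^{-1}\Big\}.
\end{equation}
The derivation in \cite{ZSG} treats this matrix as a constant $\bm J$. Since it varies with the DOAs, we define
\begin{equation}
\bm J=\E\{\bm J_\tau(\bp)\},\qquad C=\Tr\{\bm J^{-1}\}/K,
\end{equation}
and refer to $C$ as the CRB.
\begin{assumption}\label{a3}
The matrix $\bm J$ is nonsingular.
\end{assumption}

\section{ZZB Preliminaries}\label{sec:pre}
For a gain $G\geq M$, let $\gamma_1\geq\dots\geq\gamma_r$ be the $r=K-L+1$ nonzero eigenvalues of $G\bm\Sigma/\sigma_n^2$. Up to order, they are $G\|\bm\beta\|^2\eta_1,G\eta_{L+1},\dots,G\eta_K$. Put $\rho_i=\gamma_i/(2+\gamma_i)$ and
\begin{equation}\label{PL}
\begin{aligned}
u&=u(G)=T\sum_{i=1}^r\rho_i^2,\\
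\PL&=\PL(G)=e^{u}\Q(\sqrt{2u})\prod_{i=1}^r(1-\rho_i^2)^T .
\end{aligned}
\end{equation}
Note that $\PL\leq\Q(\sqrt{2u})$, since $1-x\leq e^{-x}$. The result of \cite{ZSG} reads $\mathrm{MSE}\geq Z$, where
\begin{equation}\label{Z}
\begin{gathered}
Z=2\PL(M)B+\Gam(\tilde u)\,C,\qquad B=\frac{K\zeta^2}{(K+1)^2(K+2)},\\
\tilde u=\min\Big\{u(M),\frac{K^2\zeta^2}{8\,\bm1\tp\bm J^{-1}\bm1}\Big\}.
\end{gathered}
\end{equation}

We need two known facts, whose proofs we include. Let $\mathcal A_{\bd}$ be the event $\bp+\bd\in\Omega$. As $\Omega$ is convex and the prior density is constant, translation gives
\begin{equation}\label{shift}
\E\{f_\tau(\bp+\xi\bd);\mathcal A_{\bd}\}\leq\E\{f_\tau(\bp)\}
\end{equation}
for all $f_\tau\geq0$ and $0\leq\xi\leq1$.

The first fact is the Ziv-Zakai inequality \cite{BSEV}. Fix $\bw\in\mathbb R^K$ and let $F(h)=\frac12\Pr(|\bw\tp\be|\geq h/2)$, so that
\begin{equation}\label{tail}
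\E\{(\bw\tp\be)^2\}=\int_0^\infty F(h)\,h\,dh .
\end{equation}
Let $\Pm$ be the least error probability in testing $\bp$ against $\bp+\bd$, with equal priors and the same known $\tau$. Then
\begin{equation}\label{zz}
F(h)\geq\E\{\Pm;\mathcal A_{\bd}\}\quad\text{whenever }\bw\tp\bd=h>0 .
\end{equation}
Indeed, apply \eqref{shift} to the conditional probability of $\bw\tp\be\geq h/2$ with $\xi=0$, and to that of $\bw\tp\be<-h/2$ with $\xi=1$. The two integrands on the left are the error probabilities of the test comparing $\bw\tp\hat{\bp}$ with $\bw\tp\bp+h/2$, so their sum is at least $2\Pm$.

The second fact is the overlap formula \cite{MTB}. With $\delta_0=\delta_{K+1}=0$,
\begin{equation}\label{overlap}
\Pr(\mathcal A_{\bd})=\Big(1-\frac1\zeta\sum_{k=0}^K(\delta_k-\delta_{k+1})_+\Big)_+^K\geq1-\frac{K\|\bd\|_1}{\zeta}.
\end{equation}
The DOAs cut the interval into $K+1$ gaps of total length $\zeta$, and $\mathcal A_{\bd}$ says that gap $k$ is at least $(\delta_k-\delta_{k+1})_+$ for each $k$. This defines a scaled copy of $\Omega$, which gives the equality. The sum equals $\frac12\sum_k|\delta_k-\delta_{k+1}|\leq\|\bd\|_1$, and Bernoulli's inequality gives the rest.

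\section{Derivation of the ZZB}\label{sec:der}
We first bound the error along an arbitrary direction, and then add up $K+1$ such bounds.

\subsection{Bound Along One Direction}\label{sec:one}
The Gaussian model enters only through the following lemma, proved in Appendices \ref{appA} and \ref{appB}.
\begin{lemma}\label{lem}
Fix $\tau$ and $\bp,\bp+\bd\in\Omega$.
\begin{itemize}
\item[(a)] If $\|\bm A\|^2\leq G$ at both points, then $\Pm\geq\PL(G)$.
\item[(b)] $\Pm\geq\Q(\sqrt D/2)$, where $D=\int_0^1\bd\tp\bm J_\tau(\bp+\xi\bd)\bd\,d\xi$.
\end{itemize}
\end{lemma}

Fix $\bw$ and a vector $\bm b\in\{\bm1,\bm e_1,\dots,\bm e_K\}$ with $\bw\tp\bm b>0$. Write
\begin{equation}
W=\zeta\bw\tp\bm b,\quad s^2=\bw\tp\bm J^{-1}\bw,\quad\nu=\Pr(\|\bm A\|^2>G),
\end{equation}
with $s>0$. We use two shifts in \eqref{zz}.

For large errors, take $\bd=h\bm b/(\bw\tp\bm b)$ with $h\leq W$. By \eqref{overlap}, $\Pr(\mathcal A_{\bd})=(1-h/W)^K$. By \eqref{shift}, the hypothesis of Lemma \ref{lem}(a) fails on a part of $\mathcal A_{\bd}$ of probability at most $2\nu$. Hence
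\begin{equation}\label{far}
F(h)\geq F_1(h)\triangleq\PL\big[(1-h/W)^K-2\nu\big].
\end{equation}
Set $F_1(h)=0$ for $h>W$.

For small errors, take $\bd=h\bm J^{-1}\bw/s^2$ and put $z=h/(2s)$. By \eqref{shift}, $\E\{D;\mathcal A_{\bd}\}\leq\bd\tp\bm J\bd=4z^2$. The convex function $D\mapsto\Q(\sqrt D/2)$ lies above its tangent at $4z^2$, which is $\Q(z)+\frac12zg(z)(1-D/(4z^2))$. Thus Lemma \ref{lem}(b) gives
\begin{equation}\label{near}
F(h)\geq\Q(z)-\big[1-\Pr(\mathcal A_{\bd})\big]\big[\Q(z)+\tfrac12zg(z)\big].
\end{equation}
The Cauchy-Schwarz inequality gives $|\delta_k|\leq2z[\bm J^{-1}]_{kk}^{1/2}$, and then $\|\bd\|_1\leq2zK\sqrt C$. By \eqref{overlap}, the term subtracted in \eqref{near} is at most
\begin{equation}
F_2(h)\triangleq2z\big[\Q(z)+\tfrac12zg(z)\big]K^2\sqrt C/\zeta .
\end{equation}

Use \eqref{near} for $z\leq\sqrt{2u}$ and \eqref{far} otherwise. Since $F_1\leq\PL\leq\Q(\sqrt{2u})$, we obtain for all $h>0$
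\begin{equation}\label{both}
F(h)\geq F_1(h)+\big(\Q(z)-\Q(\sqrt{2u})\big)_+-F_2(h).
\end{equation}
We insert this into \eqref{tail}, where $h\,dh=4s^2z\,dz$. The first term is a Beta integral. For the other two, integration by parts gives
\begin{align*}
4\int_0^{\sqrt{2u}}\big[\Q(z)-\Q(\sqrt{2u})\big]z\,dz&=\Gam(u),\\
8\int_0^\infty\big[\Q(z)+\tfrac12zg(z)\big]z^2dz&=\tfrac{20}{3}\sqrt{2/\pi}<6 .
\end{align*}
Therefore
\begin{equation}\label{dir}
\begin{aligned}
\E\{(\bw\tp\be)^2\}\geq{}&W^2\PL\Big[\frac1{(K+1)(K+2)}-\nu\Big]\\
&+s^2\Big[\Gam(u)-\frac{6K^2\sqrt C}{\zeta}\Big].
\end{aligned}
\end{equation}

\subsection{ZZB for the Sorted DOAs}
Choose the $K+1$ pairs
\begin{equation}\label{frame}
\begin{aligned}
\bw_0&=\frac{\sqrt{K+2}}{K+1}\bm1,&\bm b_0&=\bm1,\\
\bw_k&=\bm e_k-\frac{1}{K+1}\bm1,&\bm b_k&=\bm e_k,\quad1\leq k\leq K.
\end{aligned}
\end{equation}
Expanding gives $\sum_{k\geq1}\bw_k\bw_k\tp=\bm I_K-\frac{K+2}{(K+1)^2}\bm1\bm1\tp$, so $\sum_{k\geq0}\bw_k\bw_k\tp=\bm I_K$. Consequently
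\begin{equation}\label{sum1}
\sum_{k=0}^K(\bw_k\tp\be)^2=\|\be\|^2,\qquad\sum_{k=0}^Ks_k^2=\Tr\{\bm J^{-1}\}.
\end{equation}
Moreover,
\begin{equation}\label{sum2}
\sum_{k=0}^KW_k^2=\zeta^2\,\frac{(K+2)K^2+K\cdot K^2}{(K+1)^2}=\frac{2}{K+1}K^2\zeta^2 ,
\end{equation}
which exhibits the ordering factor $2/(K+1)$. Summing \eqref{dir} over the pairs \eqref{frame} and dividing by $K$ proves our result.

\begin{theorem}\label{thm}
Under Assumptions \ref{a1}--\ref{a3}, let $G\geq M$ and $\nu=\Pr(\|\bm A\|^2>G)$. Every estimator satisfies
\begin{equation}\label{main}
\begin{aligned}
\mathrm{MSE}\geq{}&2\PL(G)B\,\big[1-(K+1)(K+2)\nu\big]\\
&+\Gam(u(G))\,C-\frac{6K^2C^{3/2}}{\zeta}.
\end{aligned}
\end{equation}
Since $u(G)\geq\tilde u$, the same holds with $\tilde u$ in place of $u(G)$.
\end{theorem}

Every array has $\|\bm A\|^2\leq KM$, so $G=KM$ gives a bound with $\nu=0$. For one source, this is $Z$ minus the last term of \eqref{main}, which accounts for the boundary of the prior.

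\textit{Remark 1 (The published formula):} In \cite[Eq.~(22)]{ZSG}, the lower bound on $\Pm$ is taken to be $\Q(\frac12\sqrt{\bd\tp\bm J\bd})$ on the ellipsoid $\bd\tp\bm J\bd\leq8u(M)$ and $\PL(M)$ outside it. In \cite[App.~B]{ZSG}, the prior overlap is replaced by $1$ in the term supported on that ellipsoid. If these approximations are granted, Lemma \ref{lem} is not needed, and \eqref{both} holds with $G=M$, $\nu=0$ and $F_2=0$. Then \eqref{sum1} and \eqref{sum2} give $\mathrm{MSE}\geq Z$ as printed, for all $K$, $L$, $\bm\beta$ and SNRs, and for whichever positive definite $\bm J$ is used in the approximation. The passage to traces and the ordering factor require no further assumption.

\textit{Remark 2 (Scope):} We never used $K<M$. The coarray Fisher matrix in \cite[Eq.~(54)]{ZSG} is \eqref{fim} in vectorized form, so underdetermined estimation is covered. Theorem \ref{thm} inverts the averaged Fisher matrix at fixed powers. It makes no claim about a CRB with unknown powers, or about the average of the pointwise CRB, which can be infinite \cite[Lemma~2]{MTB}.

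\section{Evaluation of the Corrections}\label{sec:ex}
We first give a regime in which the published formula is valid to leading order.
\begin{corollary}
Under Assumptions \ref{a1}--\ref{a3}, fix $K$, $T$ and the prior. Let $M\to\infty$ for a uniform linear array with half-wavelength spacing, where the powers and $\bm\beta$ may depend on $M$. If $C\to0$, then $\mathrm{MSE}\geq(1-o(1))Z$ for all estimators.
\end{corollary}
\begin{IEEEproof}
The off-diagonal entries of $\bm A\hp\bm A$ are geometric sums, almost surely bounded in $M$. Hence $\|\bm A\|^2/M\to1$ almost surely, and we can choose $G\geq M$ with $G/M\to1$ and $\nu\to0$. Replacing $M$ by $G$ changes each $\rho_i$ and each $1-\rho_i^2=4(1+\gamma_i)/(2+\gamma_i)^2$ by a factor tending uniformly to $1$. As $u\leq KT$, it follows that $\PL(G)/\PL(M)\to1$.

It remains to show that $C^{3/2}=o(Z)$. Since $\bm1\tp\bm J^{-1}\bm1\leq K^2C$, eventually $\tilde u=u(M)$. If $u(M)\geq\frac12$, then $Z\geq\Gam(\frac12)C$. Otherwise the product in \eqref{PL} is at least $1-u(M)>\frac12$, and $Z\geq\Q(1)B$.
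\end{IEEEproof}

Next we show that some correction is necessary.

\textit{Example 1:} Take $K=1$, two sensors half a wavelength apart, and $\sigma_1^2=\sigma_n^2=1$. With $\omega=\pi\sin\theta$, we have $R_{11}=R_{22}=2$ and $R_{12}=e^{j\omega}$. The Fisher information \eqref{fim} is $J_0\cos^2\theta$, where $J_0=2\pi^2T/3$. Let $\theta$ be uniform on $[-\zeta/2,\zeta/2]$ with $\zeta^2=24/J_0$, and let $T\to\infty$. Then $J/J_0\to1$, $u(M)=T/4$ and $\tilde u\to3$, so
\begin{equation}
J_0Z\to\Gam(3)>0.88 .
\end{equation}
Given $\theta$, the statistic $Y=\frac1T\sum_t\mathrm{Im}\{x_1(t)x_2^*(t)\}$ has mean $\sin\omega$ and variance $(4-\cos2\omega)/(2T)$. The estimator $\hat\theta=2Y/(3\pi)$ therefore has bias $-(1+o(1))\theta/3$ and variance $(4+o(1))/(9J_0)$, uniformly in $\theta$. Since $\E\{\theta^2\}=2/J_0$,
\begin{equation}
J_0\,\mathrm{MSE}\to\tfrac29+\tfrac49=\tfrac23 .
\end{equation}
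Thus $\mathrm{MSE}<Z$ for all large $T$. Because $\cos^2\theta\to1$ uniformly, the conclusion does not depend on where the Fisher information is evaluated or how it is averaged.

\section{Conclusions}\label{sec:con}
The trace and the ordering factor in the multiple sources ZZB both come from the decomposition \eqref{sum1} of the squared error into $K+1$ squares. This gives a short derivation of the formula of \cite{ZSG} under its own approximations. Combined with two inequalities for Gaussian tests, it also gives the exact bound \eqref{main}, whose boundary term cannot be omitted. We have not optimized the size of the corrections.

\appendices
\section{Proof of Lemma \ref{lem}(a)}\label{appA}
Let $\bm R_0,\bm R_1$ be the two covariance matrices. Let $e^{\ell_1},\dots,e^{\ell_{MT}}$ be the eigenvalues of $\bm R_0^{-1}\bm R_1$, each repeated $T$ times. After simultaneous diagonalization, the squared moduli of the observations are sufficient. They are independent exponential variables, with means $1$ under one hypothesis and $e^{\ell_i}$ under the other. For $0\leq\mathrm{Re}\,p\leq1$, their joint densities satisfy $\int f_0^pf_1^{1-p}=e^{\mu(p)}$, where
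\begin{equation}\label{mu}
\mu(p)=\sum_i\big[p\ell_i-\ln(1-p+pe^{\ell_i})\big]
\end{equation}
with principal logarithms. The Fourier transform of the Cauchy density gives
\[
\min\{f_0,f_1\}=\frac1{2\pi}\int_{\mathbb R}\frac{f_0^{1/2+jy}f_1^{1/2-jy}}{1/4+y^2}\,dy .
\]
Since $\Pm=\frac12\int\min\{f_0,f_1\}$, Fubini's theorem yields
\begin{equation}\label{inv}
\Pm=\frac1{2\pi}\,\mathrm{Im}\int_{1/2}^{1/2+j\infty}\frac{e^{\mu(p)}}{p(1-p)}\,dp .
\end{equation}
Such integrals are standard for Gaussian quadratic forms \cite{HM,AN}. We compare \eqref{inv} with Craig's formula \cite{Craig},
\begin{equation}\label{craig}
\Q(z)=\frac1\pi\int_0^{\pi/2}e^{-z^2/(2\cos^2\psi)}d\psi,\qquad z\geq0 .
\end{equation}

Suppose $\|\bm A\|^2\leq G$ at both points. Then the $i$-th largest eigenvalue of either covariance is at most $\sigma_n^2(1+\gamma_i)$, where $\gamma_i=0$ for $i>r$. Both covariances dominate $\sigma_n^2\bm I_M$. By the min-max principle, the $i$-th largest eigenvalues of $\bm R_0^{-1}\bm R_1$ and of its inverse are at most $1+\gamma_i$.

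Moving an $\ell_i$ towards $0$ cannot decrease $\Pm$. Indeed, taking the minimum of that observation and an independent exponential variable of rate $c$ adds $c$ to both rates. After rescaling, this simulates any value between $\ell_i$ and $0$. Observations with $\ell_i=0$ can be added or deleted freely. So it suffices to treat the values $\pm\ln(1+\gamma_i)$, $1\leq i\leq r$, each repeated $T$ times.

For $p=(1+j\tan\psi)/2$ and $e^\ell=1+\gamma_i$, we have
\[
(1-p+pe^{\ell})(1-p+pe^{-\ell})=\frac{1+\rho_i^2\tan^2\psi}{1-\rho_i^2}
\]
and $dp/(p(1-p))=2j\,d\psi$. Using $1+x\leq e^x$ and \eqref{craig},
\begin{align*}
\Pm&\geq\frac1\pi\int_0^{\pi/2}\prod_{i=1}^r\Big(\frac{1-\rho_i^2}{1+\rho_i^2\tan^2\psi}\Big)^Td\psi\\
&\geq\prod_{i=1}^r(1-\rho_i^2)^T\cdot\frac1\pi\int_0^{\pi/2}e^{-u\tan^2\psi}d\psi=\PL .
\end{align*}

\section{Proof of Lemma \ref{lem}(b)}\label{appB}
Every smooth path $\bm R_\xi$ of positive definite matrices satisfies \cite[Thm.~6.1.6]{Bhatia}
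\[
\|\ln(\bm R_0^{-\frac12}\bm R_1\bm R_0^{-\frac12})\|_{\mathrm F}\leq\int_0^1\|\bm R_\xi^{-\frac12}\dot{\bm R}_\xi\bm R_\xi^{-\frac12}\|_{\mathrm F}\,d\xi .
\]
As in \cite{MTB}, apply this along $\bp+\xi\bd$. By \eqref{fim} and the Cauchy-Schwarz inequality, $S\triangleq\sum_i\ell_i^2\leq D$. It remains to prove $\Pm\geq\Q(\sqrt S/2)$. We delete the zero $\ell_i$; if none remain, the claim is trivial. Exchanging the hypotheses negates all $\ell_i$, and both sides are continuous in them. We may therefore assume $\Lambda\triangleq\sum_i\ell_i>0$.

\textit{A bound on $\mu$.} For $\mathrm{Im}\,p>0$ or $p\in(0,1)$, define $\psi\in[0,\pi/2)$ by $2\psi=\arg(p/(1-p))$. As a function of $\ell$, a summand of \eqref{mu} vanishes at $0$ together with its derivative. Its second derivative is $-q/(1+q)^2$, where $q=e^\ell p/(1-p)$. Since $|1+q|^2/|q|\geq2+2\cos2\psi=4\cos^2\psi$,
\begin{equation}\label{mubound}
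|\mu(p)|\leq\frac{S}{8\cos^2\psi}.
\end{equation}
For real $p$, this is the usual proof of Hoeffding's lemma.

\textit{A path on which $\mu$ is real.} We use the path of steepest descent. Let $c_i=e^{\ell_i}-1$, and let $n\geq1$ be the number of positive $c_i$. For $p=x+jy$ with $y>0$,
\begin{align*}
\mathrm{Im}\,\mu&=y\Lambda-\sum_i\arg(1+c_ip),\\
\partial_x\mathrm{Im}\,\mu&=\mathrm{Im}\,\mu'=\sum_i\frac{y}{|p+1/c_i|^2}>0 .
\end{align*}
As $x$ runs over $\mathbb R$, $\mathrm{Im}\,\mu$ thus increases from $y\Lambda-n\pi$ to a positive limit. For $0<y<y_*=n\pi/\Lambda$, it has a unique zero $x(y)$, which is smooth in $y$. At $y=y_*$ it is positive for every $x$, so $x(y)\to-\infty$ as $y\uparrow y_*$. On $[0,1]$, $\mu$ is strictly convex and vanishes at both ends; let $p_0$ be its minimizer. For $x\in(0,1)$ we have $\mathrm{Im}\,\mu=y\mu'(x)+o(y)$, so $x(y)\to p_0$ as $y\downarrow0$.

The integrand of \eqref{inv} is holomorphic in the upper half-plane and near $(0,1)$. Also, $|e^{\mu}|=e^{\Lambda x}/\prod_i|1+c_ip|$ tends to $0$ as $|p|\to\infty$ with $x\leq\frac12$. By Cauchy's theorem, we may integrate along $x(y)+jy$ instead. On this path $v=-\mu$ is real, has nonzero derivative because $\mu'\neq0$, and tends to $+\infty$. It therefore increases from $v_0=-\mu(p_0)$, and $v_0\leq S/8$ by \eqref{mubound}.

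\textit{Comparison.} We have $\mathrm{Im}\{dp/(p(1-p))\}=2\,d\psi$, and $\psi=0$ at $p_0$. Integration by parts, \eqref{mubound}, Fubini's theorem and \eqref{craig} give, in turn,
\begin{align*}
\Pm&=\frac1\pi\int e^{-v}d\psi=\frac1\pi\int_{v_0}^\infty\psi\,e^{-v}dv\\
&\geq\frac1\pi\int_{S/8}^\infty\arccos\Big(\sqrt{\frac{S}{8v}}\Big)e^{-v}dv\\
&=\frac1\pi\int_0^{\pi/2}e^{-S/(8\cos^2\psi)}d\psi=\Q(\sqrt S/2).
\end{align*}

\end{document}
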